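# Contextual Bandits with Large Action Spaces and Black-Box Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient reductions from contextual bandits with linearly structured actions to online regression use linearity twice: they assume it of the true reward, and they require it of the regression oracle's predictions. We remove the second requirement and determine the cost. Our algorithm accepts an arbitrary predictor, which it can evaluate at individual actions but cannot maximize. With $O(d\log\log T)$ evaluations per round, it matches the regret bound of SpannerIGW (Zhu, Foster, Langford and Mineiro, 2022) up to a constant factor, in time independent of the number of actions. We prove that every black-box reduction with $\sqrt T$-type regret needs $\Omega(d\log\log T)$ evaluations per round, even on average and with unlimited computation. If each round's evaluations must be made in $B$ batches, the optimal dependence on the horizon is $T^{1/(2-2^{-B})}$, whether a batch holds $d$ actions or exponentially many.

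## 1 Introduction

In a contextual bandit problem, a learner sees a context, chooses an action, and observes the reward of that action alone. One effective way to design such learners is to delegate prediction to supervised learning. SquareCB (Foster and Rakhlin, 2020) does this with no restriction on the form of the predictor, but it scores every action in every round.

Zhu et al. (2022) removed the dependence on the number of actions when mean rewards have the form
$$f^\star(x,a)=\langle\phi(x,a),g^\star(x)\rangle, \tag{1}$$
for a known embedding $\phi(x,a)\in\mathbb R^d$. Their algorithms, SpannerGreedy and SpannerIGW, need the regression oracle to return a *vector* $\widehat g_t(x_t)$, so the predictions must also be linear in the action. This excludes networks and forests that take the pair $(x,a)$ as input. It also excludes standard methods for linear models, such as clipped predictors and the forecaster of Vovk (2001) and Azoury and Warmuth (2001).

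SpannerIGW depends on this restriction in two places. It starts from the greedy action, and finding that action for an arbitrary predictor requires enumeration. It then explores using an embedding reweighted by predicted gaps, which it can optimize only because those gaps are affine in $\phi$. We therefore ask:

> *Can a learner compete with the best action in a large space if it can only score individual actions with an arbitrary predictor? How many actions must it score?*

**Contributions.** Let $R$ be the oracle's square-loss regret, and define
$$\beta_B:=\frac{2^B-1}{2^{B+1}-1},\qquad\text{so that}\qquad 1-\beta_B=\tfrac23,\ \tfrac47,\ \tfrac8{15},\ \dots\ \to\tfrac12 .$$

- **An efficient algorithm.** SpannerRefit scores $B$ batches of $d$ actions per round and has regret $O(T(d^2R/T)^{\beta_B})$ for any predictor (Theorem 1). At $B=1$ this is the bound of SpannerGreedy, and at $B=\lceil\log_2\log_2T\rceil$ it is the bound of SpannerIGW. With unrestricted computation and batches of size $2d$, the factor $d^2$ improves to $d$.
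- **The optimal rate for each number of batches.** With $B$ batches and $k<2^{d-5}$ evaluations per round, every reduction has regret $\Omega(T(dR/(T\log 2k))^{\beta_B})$ (Theorem 2). This matches the unrestricted upper bound in $T$, $R$, $d$ and $B$, up to a factor $\sqrt{\log 2k}$.
- **The optimal number of evaluations.** With $k\ge d$ fully adaptive evaluations per round, the best exponent of $T$ is $\frac12+2^{-\Theta(k/d)}$ (Theorems 1 and 3). Thus $\Theta(d\log\log T)$ evaluations are necessary and sufficient for $\sqrt T$-type regret.

| Algorithm | Predictor | Access per round | Regret |
|---|---|---|---|
| SquareCB | arbitrary | $\lvert\mathcal A\rvert$ evaluations | $\sqrt{\lvert\mathcal A\rvert TR}$ |
| SpannerGreedy | linear in the action | the vector $\widehat g_t(x_t)$ | $(d^2R)^{1/3}T^{2/3}$ |
| SpannerIGW | linear in the action | the vector $\widehat g_t(x_t)$ | $d\sqrt{TR}$ |
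| SpannerRefit | arbitrary | $dB$ evaluations | $T(d^2R/T)^{\beta_B}$ |
| SpannerRefit | arbitrary | $O(d\log\log T)$ evaluations | $d\sqrt{TR}$ |

**Our techniques.** Within one round, we alternate between fitting a linear function to the predictor on a reweighted spanner and recomputing the spanner from the fit. The iteration converges doubly exponentially when the predictor is accurate. However, the oracle promises nothing about any single round, or about actions that are never played. We therefore test whether consecutive fits agree. A failed test proves that the predictor is far from *every* linear function on two known spanners. Playing those spanners then forces enough square loss on the oracle to pay for the round's regret.

The lower bounds use a sum of piecewise linear paraboloids on nested grids, together with a predictor that reveals the optimal action one scale at a time.

### 1.1 Organization

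Section 2 defines the model. Section 3 explains a single fitting step, and Section 4 gives the full algorithm. Section 5 states the lower bounds. Sections 6 and 7 cover related work and open questions. Proofs are in the appendices.

## 2 Problem Setting

In round $t\in[T]$, the learner observes $x_t\in\mathcal X$, plays $a_t\in\mathcal A$, and receives $r_t(a_t)\in[-1,1]$. Contexts and reward distributions may depend on the past. For each $x$, the set $\{\phi(x,a):a\in\mathcal A\}$ is compact, lies in the unit ball, and spans $\mathbb R^d$.

**Assumption 1 (Realizability).** A class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[-1,1]$ contains an $f^\star$ of the form (1), with $\|g^\star(x)\|\le1$, such that $f^\star(x_t,a)$ is the mean of $r_t(a)$ given $x_t$ and the past.

The other members of $\mathcal F$ need not be linear. With $\pi^\star(x)\in\arg\max_af^\star(x,a)$, the regret is
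$$\mathbf{Reg}_{\sf CB}(T):=\sum_{t=1}^T\big(r_t(\pi^\star(x_t))-r_t(a_t)\big).$$

### 2.1 Computational Oracles

The *regression oracle* holds a function $\widehat f_t:\mathcal X\times\mathcal A\to[-1,1]$ in round $t$, and is then updated with $(x_t,a_t,r_t(a_t))$. We impose no structure on $\widehat f_t$.

**Assumption 2 (Square-loss regret).** On every sequence of examples,
$$\sum_{t=1}^T(\widehat f_t(x_t,a_t)-r_t(a_t))^2-\inf_{f\in\mathcal F}\sum_{t=1}^T(f(x_t,a_t)-r_t(a_t))^2\le\mathbf{Reg}_{\sf Sq}(T).$$

**Definition 1 (Black-box reduction).** A black-box reduction is a possibly randomized learner that knows $\phi$, $T$ and $\mathbf{Reg}_{\sf Sq}(T)$, and accesses $\mathcal F$ only through the regression oracle. Before playing in round $t$, it may request values $\widehat f_t(x_t,a)$, called *evaluations*. A *batch* is a set of evaluations chosen before any of their values is seen.

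As in Zhu et al. (2022), an *action optimization oracle* returns a maximizer of $\langle\phi(x,a),g\rangle$ over $a$, for given $x$ and $g\in\mathbb R^d$. Let $\mathcal T_{\sf Opt}$ bound the time of one call, and let $\mathcal T_{\sf Sq}$ bound the time of one evaluation or update.

### 2.2 Additional Notation

When the context is fixed, we omit it. For $g\in\mathbb R^d$, let
$$M(g):=\max_a\langle\phi(a),g\rangle,\qquad \operatorname{gap}_g(a):=M(g)-\langle\phi(a),g\rangle .$$
We write $\|v\|_V^2=v^\top Vv$. The notation $O(\cdot)$ and $\Omega(\cdot)$ hides only absolute constants.

## 3 Warm-Up: Fitting the Predictor on a Design

Our basic step replaces the predictor by a linear function, using its values on a few actions.

**Definition 2 (Design).** Let $w:\mathcal A\to(0,\infty)$. A finitely supported distribution $q$ is a *$\kappa$-design for $w$* if $V:=\mathbb E_{a\sim q}[\phi(a)\phi(a)^\top/w(a)]$ is invertible and $\|\phi(a)\|_{V^{-1}}^2\le\kappa\,w(a)$ for all $a$.

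For $w=\Delta+\operatorname{gap}_g$, this is an approximate optimal design for the reweighted embedding of Zhu et al. (2022), with $\eta=1/\Delta$ and $\kappa=C_{\rm opt}\cdot d$ in their notation. We use two known constructions.

**Lemma 1.** Let $w=\Delta+\operatorname{gap}_g$, where $\Delta>0$ and $\operatorname{gap}_g\le G$.

1. There is a $2d$-design for $w$ supported on at most $2d$ actions.
2. (Zhu et al., 2022, Theorem 3 and Lemma 2.) Suppose we are given $d$ actions whose embeddings have determinant at least $r^d$ in absolute value, with $r\in(0,1)$. Then ReweightedSpanner computes a $4d^2$-design for $w$, supported on $d$ actions, in time $O\big((\mathcal T_{\sf Opt}d^3+d^4)\log^2(e\vee\frac{G}{\Delta r})\big)$.

The *fit* of $\widehat f:\mathcal A\to\mathbb R$ on $(q,w)$ is the weighted least-squares solution
$$g^+:=\arg\min_{g\in\mathbb R^d}\ \mathbb E_{a\sim q}\big[(\widehat f(a)-\langle\phi(a),g\rangle)^2/w(a)\big].$$
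It satisfies a weighted form of the usual extrapolation bound for optimal designs (cf. Lattimore et al., 2020).

**Lemma 2.** Let $q$ be a $\kappa$-design for $w$. For any $\theta\in\mathbb R^d$, put $\operatorname{err}(a):=\widehat f(a)-\langle\phi(a),\theta\rangle$. Then, for all $a$,
$$\langle\phi(a),g^+-\theta\rangle^2\le\kappa\,w(a)\,\mathbb E_q[\operatorname{err}^2/w].$$

This suggests a one-batch algorithm. Fit on a design for $w\equiv1$, play the greedy action of the fit, and occasionally explore on the design. This is the case $B=1$ below, and its regret scales as $T^{2/3}$.

Running SpannerIGW on this fit does not improve the exponent. The fit is determined by a few actions that may be very suboptimal. They can be played only rarely, so the oracle can mispredict them at little cost. To do better, we must refit on actions that are cheap to play.

## 4 Efficient Algorithms for Arbitrary Predictors

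### 4.1 Algorithm and Statistical Guarantees

SpannerRefit refits at decreasing scales $\Delta_j$, and stops early if two consecutive fits disagree. It then applies a form of inverse gap weighting (Abe and Long, 1999) to the last two designs.

> **Algorithm 1: SpannerRefit**
>
> **Input:** number of batches $B\ge1$ and a parameter $\tau\in(0,1]$. Let $\Delta_j:=\tau^{1-2^{-j}}$.
>
> In each round $t$, fix the context $x_t$ and let $\widehat f:=\widehat f_t(x_t,\cdot)$.
>
> 1. Set $g_0:=0$ and $J:=B$. Write $w_j:=\Delta_j+\operatorname{gap}_{g_j}$.
> 2. For $j=0,\dots,B-1$:
>    - Compute a $\kappa$-design $q_j$ for $w_j$, and evaluate $\widehat f$ on its support.
>    - Let $g_{j+1}$ be the fit of $\widehat f$ on $(q_j,w_j)$.
>    - If $j\ge1$ and the following test fails, set $J:=j$ and leave the loop:
>    $$|\langle\phi(a),g_{j+1}-g_j\rangle|\le w_j(a)/4\quad\text{for all }a. \tag{2}$$
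> 3. Let $\widehat a$ maximize $\langle\phi(a),g_J\rangle$. If $J=B$, let $q_B$ be the point mass at $\widehat a$.
> 4. Draw $i$ uniformly from $\{J-1,J\}$, and draw $a\sim q_i$. Play $a$ with probability $\Delta_J/w_i(a)$, and play $\widehat a$ otherwise.
> 5. Observe the reward and update the regression oracle.

The main step of the analysis bounds the objective of the Decision-Estimation Coefficient (Foster et al., 2021) with no assumption on the predictor.

**Lemma 3.** Let $\widehat f:\mathcal A\to\mathbb R$ be any function, and let $p$ be the distribution of the action played by Algorithm 1. For every $\theta$ with $\|\theta\|\le1$,
$$\mathbb E_{a\sim p}[\operatorname{gap}_\theta(a)]\le5\,\tau^{1-2^{-B}}+\frac{500\,\kappa}{\tau}\,\mathbb E_{a\sim p}\big[(\widehat f(a)-\langle\phi(a),\theta\rangle)^2\big].$$

**Theorem 1.** Let $T\ge4$, $\delta\in(0,1)$ and $R_\delta:=\mathbf{Reg}_{\sf Sq}(T)+\log(2/\delta)$. Under Assumptions 1 and 2, for a suitable $\tau$, Algorithm 1 satisfies
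$$\mathbf{Reg}_{\sf CB}(T)=O\big(T\,(\kappa R_\delta/T)^{\beta_B}\big)$$
with probability at least $1-\delta$. For $B=B^\star:=\lceil\log_2\log_2T\rceil$, the bound is $O(\sqrt{\kappa TR_\delta})$. Each round uses at most $B$ batches. Moreover:

1. With the designs of Lemma 1(1), $\kappa=2d$ and each batch has at most $2d$ evaluations.
2. With ReweightedSpanner, initialized as in Lemma 1(2), $\kappa=4d^2$ and each batch has $d$ evaluations. For $B\le B^\star$, the time per round is
$$O\Big(B\big[d\,\mathcal T_{\sf Sq}+(\mathcal T_{\sf Opt}d^3+d^4)\log^2(dT/r)\big]\Big).$$

The guarantee tolerates approximate linearity. If $f^\star\in\mathcal F$ satisfies (1) only up to a known uniform error $\varepsilon$, it holds with $R_\delta+\varepsilon^2T$ in place of $R_\delta$.

**Proof sketch for Lemma 3.** Let $Z_j=(\kappa/\tau)\,\mathbb E_{q_j}[\operatorname{err}^2/w_j]$ measure the predictor's error on the $j$th design. The regret of $p$ is at most $(5+Z_{J-1})\Delta_J$, while its squared error is at least of order $(\tau/\kappa)(Z_{J-1}+Z_J)\Delta_J$. If every test passes, the unpaid part is $5\Delta_B$. If a test fails, $\Delta_J$ may be much larger than $\Delta_B$. But a failure implies $Z_{J-1}+Z_J>1/48$ for every $\theta$, so the squared error pays for all of the regret. Only two designs are played, which is why the regret bound has no factor of $B$.

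### 4.2 Computational Efficiency

The algorithm never optimizes $\widehat f$. Its weights $w_j$ come from linear functions, so ReweightedSpanner applies unchanged. Although the test (2) quantifies over all actions, it is equivalent to
$$M\big(g_j\pm4(g_{j+1}-g_j)\big)\le M(g_j)+\Delta_j\quad\text{for both signs}.$$
It therefore takes three calls to the action optimization oracle. On a barycentric spanner, the fit is an interpolation at $d$ points and requires solving one linear system.

## 5 Lower Bounds

Both lower bounds allow unlimited computation. They use a known embedding that does not depend on the context, and noiseless rewards. An *instance* consists of an environment and a regression oracle satisfying Assumptions 1 and 2 with $\mathbf{Reg}_{\sf Sq}(T)=R$.

**Theorem 2 (Batches).** Let $1\le B\le k<2^{d-5}$ and $8\le R\le T/d$. Suppose a black-box reduction makes at most $k$ evaluations per round, in at most $B$ batches. Then on some instance,
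$$\mathbb E[\mathbf{Reg}_{\sf CB}(T)]=\Omega\bigg(T\Big(\frac{dR}{T\log 2k}\Big)^{\beta_B}\bigg).$$

In particular, scoring a precomputed pool of actions cannot improve on the exponent $2/3$, even if the pool is exponentially large and the learner may play outside it. Two batches of $d$ actions already give $4/7$.

**Theorem 3 (Evaluations).** Let $d\ge3$, $k\in\mathbb N$ and $8\le R\le T/d$. Suppose a black-box reduction makes at most $kT$ evaluations in total, in expectation, on every instance. Then on some instance,
$$\mathbb E[\mathbf{Reg}_{\sf CB}(T)]=\Omega\Big(\sqrt{RT}\cdot(T/R)^{\alpha}\Big),\qquad\alpha:=2^{-3-288k/d}.$$

For example, let $R\le\sqrt T$ and suppose the regret is at most $e^{\sqrt{\log T}}\sqrt{RT}$. For large $T$, this includes every bound of the form $\operatorname{poly}(d,\log T)\sqrt{RT}$. Theorem 3 forces $\alpha=O(1/\sqrt{\log T})$, and hence $k=\Omega(d\log\log T)$, which matches Theorem 1.

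**Proof sketch.** In each round, the optimal action is the endpoint of a fresh random path $z_1,\dots,z_L$ through nested grids. At actions far from $z_j$, the predictor suppresses the terms that depend on later levels. Its squared error is a small multiple of the action's suboptimality, so exhausting the oracle's error budget is expensive. One batch reveals at most one level, which gives Theorem 2. For Theorem 3, we use finer grids and round the predictions. An evaluation then reveals only an $O(1/d)$ fraction of the bits in the current level.

## 6 Additional Related Work

**Linearly structured actions.** The closest work is Zhu et al. (2022). We take from it the setting, the reweighted embedding, and the ReweightedSpanner subroutine, which builds on Awerbuch and Kleinberg (2008). The earlier algorithms of Foster et al. (2020) and Xu and Zeevi (2020) also use predictions that are linear in the action. Qin and Zhang (2026) develop reductions to offline regression for large action spaces. To our knowledge, the number of evaluations of an unrestricted predictor has not been studied in this setting.

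**Unrestricted predictors.** The theory of the Decision-Estimation Coefficient accommodates improper estimates (Foster et al., 2021, 2023), but its minimax program takes the entire predictor as input. Zhu and Mineiro (2022) and Yin et al. (2026) give efficient algorithms for unstructured predictors on large action spaces. They compete with smoothed policies rather than the best action, and they use an optimizer of the predictor.

**Limited adaptivity.** The schedule $\Delta_{j+1}=\sqrt{\tau\Delta_j}$, the exponents $1/(2-2^{-B})$, and the $\log\log T$ threshold are familiar from batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019; Ruan et al., 2021). Simchi-Levi and Xu (2022) combine such a schedule with inverse gap weighting. In those works, batches partition the horizon and concentration bounds control the errors. Here all batches occur before a single action is played, and the errors are adversarial and of unknown size. The test (2) and the response to its failure address this difference. Revealing one level per batch is a standard lower-bound technique in parallel optimization (Nemirovski, 1994).

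## 7 Discussion

Linearity of the true reward is enough for efficient exploration in large action spaces. The predictor can be arbitrary, at a cost of $\Theta(d\log\log T)$ evaluations per round. Several questions remain.

- **Sharper constants.** We have not determined the leading constant in $d\log\log T$, or whether the factor $\log 2k$ in Theorem 2 is needed. Our constants are unoptimized, and we have not tested the algorithm empirically.
- **Better designs.** The efficient version inherits $\kappa=4d^2$ from barycentric spanners. Any better design solver improves Theorem 1 directly.
- **Stronger access.** Our lower bounds concern reductions that train the oracle only on observed examples. They do not cover synthetic training data or access to the predictor's gradients.

## A Proofs and Supporting Results from Sections 3 and 4

### A.1 Supporting Results

**Proof of Lemma 1.** Part 1 is a standard exchange argument (cf. Bhaskara et al., 2023). Among the vectors $\phi(a)/\sqrt{w(a)}$, choose $v_1,\dots,v_{2d}$, with repetition allowed, to maximize the determinant of $W=\sum_iv_iv_i^\top$. Since $\sum_i\|v_i\|^2_{W^{-1}}=d$, some $i$ has $\|v_i\|_{W^{-1}}^2\le1/2$. Then $W'=W-v_iv_i^\top$ satisfies $\det W'\ge\frac12\det W$.

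For any candidate vector $v$, maximality gives $(1+\|v\|^2_{W'^{-1}})\det W'\le\det W$. Hence $\|v\|_{W^{-1}}^2\le\|v\|_{W'^{-1}}^2\le1$. The uniform distribution on the chosen actions has $V=W/(2d)$, so it is a $2d$-design.

For part 2, apply the cited results with $C=2$, prediction vector $2g/G$, and $\eta=G/(2\Delta)$. Their proof uses the size of the prediction vector only through the fact that its gaps lie in $[0,2]$. The resulting reweighted embedding is $\sqrt\Delta\,\phi/\sqrt w$, and the design property is invariant under scaling. ∎

**Proof of Lemma 2.** The function $\langle\phi(\cdot),g^+-\theta\rangle$ is the orthogonal projection of $\operatorname{err}$ onto the linear functions in $L^2(q/w)$. Thus $\|g^+-\theta\|_V^2\le\mathbb E_q[\operatorname{err}^2/w]$. The claim follows from Cauchy–Schwarz and Definition 2. ∎

**Lemma 4.** If (2) holds at index $j$, then $\frac12w_j\le\Delta_j+\operatorname{gap}_{g_{j+1}}\le\frac32w_j$ pointwise.

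*Proof.* Applying (2) at a maximizer for $g_j$ gives $M(g_{j+1})\ge M(g_j)-\Delta_j/4$. Conversely, for every $a$,
$$\langle\phi(a),g_{j+1}\rangle\le M(g_j)-\operatorname{gap}_{g_j}(a)+w_j(a)/4\le M(g_j)+\Delta_j/4 .$$
So $|M(g_{j+1})-M(g_j)|\le\Delta_j/4$, and $|\operatorname{gap}_{g_{j+1}}-\operatorname{gap}_{g_j}|\le\Delta_j/4+w_j/4\le w_j/2$. ∎

### A.2 Proof of Lemma 3

Fix $\theta$, and let $Z_j:=(\kappa/\tau)\,\mathbb E_{q_j}[\operatorname{err}^2/w_j]$. For every executed iteration $j$, Lemma 2 gives
$$|\langle\phi(a),g_{j+1}-\theta\rangle|\le\sqrt{\tau Z_jw_j(a)}. \tag{3}$$
Put $I:=J-1$. The schedule satisfies $\tau\le\Delta_J\le\Delta_I$ and $\Delta_J^2=\tau\Delta_I$. Either $I=0$, or the test passed at index $I$.

*Step 1: accuracy of $g_J$.* We have $w_I\le2(\Delta_I+\operatorname{gap}_{g_J})$. This follows from Lemma 4 if $I\ge1$, and from $w_0\equiv\Delta_0$ otherwise. Therefore
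$$\tau w_I\le2(\Delta_J^2+\tau\operatorname{gap}_{g_J})\le2\Delta_Jw_J .$$
By (3) and the AM–GM inequality,
$$|\langle\phi(a),g_J-\theta\rangle|\le\sqrt{2Z_I\Delta_Jw_J(a)}\le w_J(a)+\tfrac12Z_I\Delta_J. \tag{4}$$

*Step 2: regret.* Let $a^\star$ maximize $\langle\phi(a),\theta\rangle$. Since $\langle\phi(a^\star)-\phi(a),g_J\rangle=w_J(a)-w_J(a^\star)$, applying (4) at both $a$ and $a^\star$ gives
$$\operatorname{gap}_\theta(a)\le2w_J(a)+Z_I\Delta_J. \tag{5}$$
We also have
$$\operatorname{gap}_\theta(a)\le3w_I(a)+Z_I\Delta_J. \tag{6}$$
For $I\ge1$, this follows from (5), since $w_J\le\frac32w_I$ by Lemma 4. For $I=0$, it follows from $\operatorname{gap}_\theta\le2$ and $w_0\equiv1$.

Apply (6) to accepted draws from $q_I$. Apply (5) to accepted draws from $q_J$ and to $\widehat a$, for which $w_J(\widehat a)=\Delta_J$. This gives
$$\mathbb E_p[\operatorname{gap}_\theta]\le\tfrac32\Delta_J+\Delta_J+2\Delta_J+Z_I\Delta_J\le(5+Z_I)\Delta_J. \tag{7}$$

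*Step 3: squared error.* Counting only accepted draws,
$$\frac{500\kappa}{\tau}\,\mathbb E_p[\operatorname{err}^2]\ge250\,(Z_I+Z_J)\,\Delta_J. \tag{8}$$
If $J=B$, then (7) and (8) prove the lemma.

*Step 4: a failed test.* If $J<B$, some action $a$ violates (2) at index $J$. Using (3), the first inequality in (4), and $\tau\le\Delta_J\le w_J(a)$,
$$\frac{w_J(a)}4<\sqrt{\tau Z_Jw_J(a)}+\sqrt{2Z_I\Delta_Jw_J(a)}\le w_J(a)\big(\sqrt{Z_J}+\sqrt{2Z_I}\big)\le w_J(a)\sqrt{3(Z_I+Z_J)} .$$
Hence $Z_I+Z_J>1/48$. The right side of (7) is then at most $241(Z_I+Z_J)\Delta_J$, and (8) completes the proof. ∎

### A.3 Proof of Theorem 1

We follow the standard conversion of Foster and Rakhlin (2020). Let $\mathbb E_t$ condition on the past and on $x_t$. Define $\epsilon_t:=\widehat f_t(x_t,a_t)-f^\star(x_t,a_t)$ and
$$Y_t:=\epsilon_t^2+2\epsilon_t\big(f^\star(x_t,a_t)-r_t(a_t)\big).$$
This is the oracle's excess square loss over $f^\star$, so $\sum_tY_t\le\mathbf{Reg}_{\sf Sq}(T)$.

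Apply Hoeffding's lemma conditionally on $a_t$, and then use $\epsilon_t^2\le4$:
$$\mathbb E_t[e^{-Y_t/4}]\le\mathbb E_t[e^{-\epsilon_t^2/8}]\le1-\mathbb E_t[\epsilon_t^2]/16\le e^{-\mathbb E_t[\epsilon_t^2]/16}.$$
Thus $\exp\big(\sum_t(\mathbb E_t[\epsilon_t^2]/16-Y_t/4)\big)$ has expectation at most one. By Markov's inequality, $\sum_t\mathbb E_t[\epsilon_t^2]\le16R_\delta$ with probability at least $1-\delta/2$. Lemma 3 with $\theta=g^\star(x_t)$ and the Azuma–Hoeffding inequality now give, with probability at least $1-\delta$,
$$\mathbf{Reg}_{\sf CB}(T)\le5T\tau^{1-2^{-B}}+\frac{8000\,\kappa R_\delta}\tau+\sqrt{8T\log(2/\delta)} .$$

Let $y:=\kappa R_\delta/T$. If $y>1$, the claim is trivial and we take $\tau=1$. Otherwise take $\tau:=y^{1/(2-2^{-B})}$. The first two terms are constant multiples of $Ty^{\beta_B}$, and the third is $O(T\sqrt y)=O(Ty^{\beta_B})$. Since $\frac12-\beta_B\le2^{-B-1}$ and $y\ge1/(2T)$, we have $y^{\beta_B}=O(\sqrt y)$ when $B=B^\star$.

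If (1) holds only up to error $\varepsilon$, each round's regret increases by at most $2\varepsilon$, and the squared error in Lemma 3 is at most $2\epsilon_t^2+2\varepsilon^2$. The same calculation applies with $R_\delta+\varepsilon^2T$.

*Computational complexity.* Lemma 2 with $\theta=0$ gives $|\langle\phi(a),g_1\rangle|\le\sqrt\kappa$. By Lemma 4, each passed test increases $\max_aw_j(a)$ by a factor of at most $3/2$. So every call to Lemma 1(2) may use $G=(3/2)^B(1+2\sqrt\kappa)$, and it has $\Delta\ge\tau\ge1/(2T)$. For $B\le B^\star$, the ratio $G/\Delta$ is polynomial in $d$ and $T$. Each iteration also needs $d$ evaluations, $O(d^3)$ operations for the fit, and three oracle calls for the test. ∎

## B Proofs and Supporting Results from Section 5

### B.1 From One Round to $T$ Rounds

Fix an embedding and a distribution over pairs $(\theta,\widehat f)$, where $\|\theta\|\le1$ and $\widehat f:\mathcal A\to[-1,1]$. Draw $T$ independent pairs $(\theta^t,\widehat f^{\,t})$. Let $x_t=t$, $g^\star(t)=\theta^t$ and $\mathcal F=\{f^\star\}$, and let rewards equal their means. Every round then has nonnegative regret.

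The oracle initially predicts $(x,a)\mapsto\widehat f^{\,x}(a)$. Once its cumulative square loss exceeds that of $f^\star$ by more than $R/2$, it switches permanently to $f^\star$. One round adds at most $4\le R/2$ to the excess, so Assumption 2 holds on every sequence.

Let $\sigma\le T$ be the number of rounds in which the initial predictor is used. We need two properties.

- **(P1)** The event $\{t\le\sigma\}$ is determined by the history before round $t$, which is independent of the $t$th pair. On this event, the reduction faces a fresh pair in round $t$.
- **(P2)** If $\sigma<T$, then $\sum_{t\le\sigma}\big(\widehat f^{\,t}(a_t)-\langle\phi(a_t),\theta^t\rangle\big)^2>R/2$.

It suffices to bound the regret from below on average over the pairs. A first application handles the parameter ranges in which the theorems assert only a square-root rate.

**Lemma 5.** If $d\ge2$ and $8\le R\le T/d$, every black-box reduction has expected regret at least $\sqrt{dRT}/8$ on some instance.

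*Proof.* Embed $d$ actions as the standard basis. Let $\widehat f=0$, and let $\theta$ be $\Delta:=\sqrt{dR/(4T)}$ times a uniformly random basis vector. By (P1), the sum in (P2) has mean at most $T\Delta^2/d=R/4$, so $\mathbb P(\sigma=T)\ge1/2$. The expected regret is at least $\Delta(1-1/d)\,\mathbb E[\sigma]\ge\Delta T/4$. ∎

### B.2 The Multiscale Construction

Let $D:=d-2$ and $\mathcal A:=[-\frac12,\frac12]^D$. Distances are measured in the norm $\|v\|_\circ:=\|v\|/\sqrt D$. The parameters are:

- integers $N_1,\dots,N_L\ge16$;
- positive weights with $\lambda_1\le1/8$ and $\lambda_{j+1}\le\lambda_j/2$;
- a number $\mu\in(0,1]$ and resolutions $s_1,\dots,s_L\ge0$.

Put $\ell_0:=1$, $\ell_j:=\ell_{j-1}/N_j$, $h_j:=\lambda_j\ell_j^2$, and $\Lambda_j:=\sum_{i\ge j}\lambda_i\le2\lambda_j$.

**Rewards.** Partition $\mathcal A$ into cubes of side $\ell_j$, and let $\mathcal P_j$ be the set of their centers. Set $z_0=0$, and choose $z_j$ uniformly from the $N_j^D$ points of $\mathcal P_j$ in the cube of $z_{j-1}$. The step $\xi_j:=z_j-z_{j-1}$ is independent of $z_{<j}$. Its coordinates are independent, have mean zero, and are at most $\ell_{j-1}/2$ in absolute value. Write $\varrho_j(u):=\|u-z_j\|_\circ$, and define
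$$f_z(u):=-\sum_{j=1}^L\lambda_j\big(\varrho_j(u)^2-\operatorname{dist}(u,\mathcal P_j)^2\big).$$
Each bracket is nonnegative and vanishes at $u=z_L$. Hence the regret of $u$ is $-f_z(u)\in[0,\frac14]$.

Let $\psi(u):=2\sum_j\lambda_j\big(\|u\|_\circ^2-\operatorname{dist}(u,\mathcal P_j)^2\big)$. Expanding the squares shows that $f_z(u)=\langle\phi(u),\theta_z\rangle$, where
$$\phi(u):=\Big(\frac u{\sqrt D},\ \psi(u),\ \frac12\Big),\qquad\theta_z:=\Big(\frac2{\sqrt D}\sum_j\lambda_jz_j,\ -\frac12,\ -2\sum_j\lambda_j\|z_j\|_\circ^2\Big).$$
Each of the three blocks of either vector has norm at most $1/2$. The function $\psi$ is a sum of convex functions that are not affine, so it is not affine. Thus the embedding spans $\mathbb R^d$.

**Predictor.** Define
$$X_j(u):=\Lambda_j\Big(-\tfrac2D\langle u-z_{j-1},\xi_j\rangle+\|\xi_j\|_\circ^2-\mathbb E\|\xi_j\|_\circ^2\Big).$$
This equals $\Lambda_j(\varrho_j^2-\varrho_{j-1}^2-\mathbb E\|\xi_j\|_\circ^2)$. Summation by parts therefore gives $f_z=f_0-\sum_{j=1}^LX_j$, where $f_0$ does not depend on $z$.

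Call $u$ *$j$-far* if $\varrho_j(u)\ge\ell_j$. No action is $0$-far. Let $H_j(u):=3\mu\Lambda_j\ell_{j-1}\varrho_{j-1}(u)$, and set
$$\widetilde X_j(u):=\begin{cases}X_j(u)\,\mathbf 1\{|X_j(u)|>H_j(u)\}&\text{if $u$ is $(j-1)$-far},\\ X_j(u)\text{ rounded toward zero to a multiple of }s_j&\text{otherwise}.\end{cases}$$
When $s_j=0$ there is no rounding. The function $\widehat f_z^{(b)}:=f_0-\sum_{j\le b}\widetilde X_j$ depends only on $z_{\le b}$. Our random pair is $(\theta_z,\widehat f_z)$, with $\widehat f_z:=\widehat f_z^{(L)}$.

**Lemma 6.** Fix $u\in\mathcal A$ and $j\in[L]$.

1. If $u$ is $j$-far, then $-f_z(u)\ge\frac34\lambda_j\varrho_j(u)^2\ge\frac34h_j$, and $u$ is $i$-far for all $i\ge j$.
2. $\mathbb P(u\text{ is not $j$-far}\mid z_{<j})\le(8/N_j)^D$.
3. $|X_j(u)|\le\Lambda_j\ell_{j-1}\big(\varrho_{j-1}(u)+\ell_{j-1}/4\big)$.
4. If $u$ is $(j-1)$-far, then $\mathbb P(\widetilde X_j(u)\ne0\mid z_{<j})\le2e^{-2\mu^2D}$. If also $\mu=1$, then $\widetilde X_j(u)=0$ always.

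*Proof.* (1) The first claim follows from $\operatorname{dist}(u,\mathcal P_j)\le\ell_j/2$. The second follows by induction from $\varrho_{j+1}\ge\varrho_j-\ell_j/2\ge\ell_j/2\ge\ell_{j+1}$.

(2) For real $c$, unimodality gives $\sum_{n\in\mathbb Z}e^{-(n-c)^2}\le1+\sqrt\pi$. So the number of points of $\mathcal P_j$ within distance $\ell_j$ of $u$ is at most
$$\sum_{v\in\mathcal P_j}\exp\big(D-\|u-v\|^2/\ell_j^2\big)\le\big(e(1+\sqrt\pi)\big)^D\le8^D .$$

(3) Use Cauchy–Schwarz and $\|\xi_j\|_\circ\le\ell_{j-1}/2$.

(4) Write $\ell=\ell_{j-1}$, $v=u-z_{j-1}$ and $\varrho=\|v\|_\circ\ge\ell$. Given $z_{<j}$, the variable $X_j/\Lambda_j$ is a sum of $D$ independent centered terms. The $i$th term ranges over an interval of length at most $(2|v_i|\ell+\ell^2/4)/D$. The squares of these lengths sum to at most $\ell^2(2\varrho+\ell/4)^2/D\le9\ell^2\varrho^2/D$. Hoeffding's inequality gives the first claim, and part 3 gives the second. ∎

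Part 3 implies $|\widehat f_z-f_z|\le\sum_j|X_j|\le1/3$, so $\widehat f_z$ takes values in $[-1,1]$. The next lemma shows that its error is large only at costly actions.

**Lemma 7.** Suppose $\omega>0$ satisfies $N_{j+1}^4h_{j+1}^2/h_j\le\omega$ for all $1\le j<L$. Then for all $z$ and $u$,
$$(\widehat f_z(u)-f_z(u))^2\le300\,\mu^2\omega\cdot(-f_z(u))+2\Big(\sum_js_j\Big)^2 .$$

*Proof.* Rounding contributes at most $\sum_js_j$ to the error. Thresholding contributes only if $u$ is $i$-far for some $i<L$. Take the smallest such $i$, which is at least $1$. For $j\ge i$, the point $z_j$ lies in the cube of $z_i$, so $\varrho_j\le\varrho_i+\ell_i/2\le\frac32\varrho_i$. The thresholding error is therefore at most
$$\sum_{j=i}^{L-1}H_{j+1}(u)\le3\mu\cdot2\lambda_{i+1}\cdot\tfrac32\varrho_i\cdot\tfrac{16}{15}\ell_i\le10\,\mu\lambda_{i+1}\ell_i\varrho_i .$$
We have $\lambda_{i+1}^2\ell_i^2/\lambda_i=N_{i+1}^4h_{i+1}^2/h_i\le\omega$. By Lemma 6(1), the square of the thresholding error is at most $\frac{400}3\mu^2\omega\cdot(-f_z(u))$. Combine the two errors using $(a+b)^2\le2a^2+2b^2$. ∎

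Consider now a strategy for one round, with its internal randomness fixed. Its *queries* are the actions it evaluates, followed by the action it plays. Group them into consecutive phases $1,\dots,L$. In the *truncated run*, evaluations in phase $b$ are answered by $\widehat f_z^{(b)}$ instead of $\widehat f_z$. Call this run *good* if, for every $b$, each query $u$ in phase $b$ is $b$-far and has $\widetilde X_j(u)=0$ for all $j>b$.

**Lemma 8.** If the truncated run is good, it coincides with the true run, and every query has regret at least $\frac34h_L$.

*Proof.* Every answer in a good run equals the value of $\widehat f_z$. By induction, the two runs make the same queries. The regret bound follows from Lemma 6(1), since every query is $L$-far. ∎

### B.3 Proof of Theorem 2

Set
$$\mu^2:=\frac{\log(4k+4)}D,\qquad y:=\frac R{\mu^2T},\qquad\nu:=y^{1/(2-2^{-B})}.$$
The hypotheses give $k+1\le2^{D-3}$, $\mu\le1$ and $y\le1$. Since $y\ge dR/(9T\log2k)$, it suffices to prove a bound of order
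$$Ty^{\beta_B}=T\nu^{1-2^{-B}}=\frac R{\mu^2\nu}. \tag{9}$$
If $\nu^{2^{-B}}>2^{-9}$, then $y^{\beta_B}=\sqrt y\cdot\nu^{-2^{-B}/2}\le2^{4.5}\sqrt y$. In this case Lemma 5 suffices, because $T\sqrt y\le\sqrt{dRT}$. Assume from now on that $\nu^{2^{-B}}\le2^{-9}$.

*Parameters.* Take $L=B+1$, $N_j=16$ and $s_j=0$. Choose the weights so that $h_j=2^{-11}\nu^{1-2^{1-j}}$. Then $\lambda_1=1/8$ and $\lambda_{j+1}/\lambda_j=256\,\nu^{2^{-j}}\le1/2$ for $j\le B$, as required. Lemma 7 applies with $\omega=32\nu$.

*One round.* Let phase $b\le B$ be the $b$th batch, which may be empty, and let phase $B+1$ be the played action. In the truncated run, the queries of phase $b$ are determined by $z_{<b}$. There are at most $k+1$ queries, and $L\le k+1$. By parts 2 and 4 of Lemma 6, the run fails to be good with probability at most
$$(k+1)2^{-D}+2(k+1)^2e^{-2\mu^2D}\le\tfrac18+\tfrac18 .$$
By Lemma 8, the expected regret of the round is at least $\frac9{16}h_L$.

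*All rounds.* If $\mathbb P(\sigma=T)\ge1/2$, then (P1) gives expected regret at least $\frac9{32}Th_L=\Omega(T\nu^{1-2^{-B}})$. Otherwise, (P2) and Lemma 7 show that
$$R/2<9600\,\mu^2\nu\cdot\mathbf{Reg}_{\sf CB}(T)$$
with probability at least $1/2$. Both cases give a bound of order (9). ∎

### B.4 Proof of Theorem 3

Set
$$K:=\Big\lceil\frac D{12}\Big\rceil,\qquad L:=\Big\lceil\frac{4k+1}K\Big\rceil,\qquad y:=\frac RT,\qquad n:=\big\lfloor(64y)^{-4^{-L}/2}\big\rfloor .$$
Since $D\ge d/3$, we have $L\le1+144k/d$, and hence $4^{-L}/2\ge\alpha$. Also $64^{4^{-L}/2}<2$, so $y^{-\alpha}\le2(n+1)$. If $n<2^{14}$, the theorem follows from Lemma 5. Otherwise it suffices to prove a bound of order $n\sqrt{RT}$.

*Parameters.* Let $\nu:=\sqrt y/n$, and take
$$\mu=1,\qquad N_j=n^{4^{L-j}},\qquad h_j=\nu N_j^2,\qquad s_j=\nu/N_j .$$
Then $\lambda_1=\nu n^{4^L}\le1/8$. Since $N_j=N_{j+1}^4$, we have $\lambda_{j+1}/\lambda_j=1/N_j$ and $N_{j+1}^4h_{j+1}^2/h_j=\nu$. Moreover, $\sum_js_j\le\nu$ and $h_L=n\sqrt y$. Lemma 7 gives
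$$(\widehat f_z(u)-f_z(u))^2\le300\,\nu\cdot(-f_z(u))+2\nu^2. \tag{10}$$

*Counting answers.* If $u$ is $(j-1)$-far, then $\widetilde X_j(u)=0$ by Lemma 6(4). Otherwise Lemma 6(3) gives $|X_j(u)|\le\frac52\lambda_j\ell_{j-1}^2=\frac52\nu N_j^4$, and $\widetilde X_j(u)$ is a multiple of $\nu/N_j$. So $\widetilde X_j(u)$ has at most $5N_j^5+1\le N_j^6$ possible values.

*One round.* Halt the strategy if it requests more than $4k$ evaluations. It then makes at most $4k+1$ queries, which we group into $L$ phases of $K$ consecutive queries each, the last ones possibly shorter or empty.

Consider phase $b$ of the truncated run, and condition on $z_{<b}$. This fixes all earlier answers. Each answer in the phase is determined by the query $u$ and the value $\widetilde X_b(u)$. As $z_b$ varies, the queries of the phase therefore lie in a fixed set of size at most
$$\sum_{i=0}^{K-1}N_b^{6i}\le2N_b^{6(K-1)}\le2N_b^{D/2}.$$
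By Lemma 6(2), some point of this set fails to be $b$-far with probability at most
$$2N_b^{D/2}(8/N_b)^D\le16/\sqrt{N_b}.$$
These probabilities sum over $b$ to at most $32/\sqrt n\le1/4$. By parts 1 and 4 of Lemma 6, a $b$-far query has $\widetilde X_j=0$ for all $j>b$. So the run is good with probability at least $3/4$. In that case, by Lemma 8, the original strategy either makes more than $4k$ evaluations or incurs regret at least $\frac34h_L$.

*All rounds.* The expected number of rounds with more than $4k$ evaluations is at most $T/4$. Suppose first that $\mathbb P(\sigma=T)\ge1/2$. By (P1), the expected number of rounds with regret at least $\frac34h_L$ is at least $\frac34\cdot\frac T2-\frac T4=\frac T8$. The expected regret is then at least $\frac3{32}n\sqrt{RT}$.

Otherwise, with probability at least $1/2$, (P2) and (10) give
$$R/2<300\,\nu\cdot\mathbf{Reg}_{\sf CB}(T)+2\nu^2T .$$
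Here $2\nu^2T=2R/n^2\le R/4$. On this event, $\mathbf{Reg}_{\sf CB}(T)\ge R/(1200\,\nu)=n\sqrt{RT}/1200$. ∎
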